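# Exact Limits of Accuracy for a Density at a Point When the Directions of Smoothness Are Unknown

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Independent chance vectors $X_1,\dots,X_n$ in $\mathbb R^d$ have a common density $f$, whose value at a given point is wanted. We place that point at the origin and write $\theta=f(0)$.

Weiss and Wolfowitz [1] treated $d=1$. They bounded the remainder of a Taylor expansion about the one point of interest, and judged an estimator by its probability of falling near $\theta$. They stressed that the constants in the bound need not be known, although knowledge of its exponent improves their result. They proved efficiency within a restricted family of estimators, asked that the restriction be removed, and noted that their method extends to several dimensions.

In several dimensions the remainder may have different orders in different directions, and these directions are among the things one may not know. For a first-order expansion, and under Assumption I below, we shall determine exactly what accuracy is then possible. All estimators are admitted to the competition.

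A *type* $\tau$ consists of exponents $0<s_1<\dots<s_J$, integers $0<k_1<\dots<k_J=d$, and positive constants $L_1,\dots,L_J$. An *orientation* $U$ is a chain of subspaces $U_1\subset\dots\subset U_J$ with $\dim U_j=k_j$. Let $\pi(S)$ denote orthogonal projection on $S$, and put
$$b_U(y)=\sum_j L_j\,|\pi(U_j)y|^{s_j}.$$
For example, $L_1|u\cdot y|+L_2|y|^2$, with $u$ a unit vector, allows a crease along a hyperplane through the origin.

**Assumption I.** Every type considered has $k_1<d/2$.

Thus fewer than half of the directions have the least smoothness. This forces $d\ge3$ and excludes isotropic bounds.

Fix $0<a_1<a_1'$ and a ball $I$ about the origin with $a_1'\operatorname{vol}(I)<1$. For $m\ge1$ the class $W_m(\tau)$ consists of the densities for which
$$a_1\le f(0)\le a_1' \tag{1.1}$$
and, for *some* orientation $U$ and some polynomial $p$ of degree at most $m$,
$$|f(y)-p(y)|\le b_U(y)\qquad(y\in I). \tag{1.2}$$
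Pointwise directional conditions of this kind occur in harmonic analysis [2].

The type may also be unknown. Let $\mathcal T$ be a finite or countable family of types. Positive numbers $R_n(\tau)$, $\tau\in\mathcal T$, are called *attainable in $W_m$* if a single sequence of estimators $T_n$ satisfies
$$\inf_{f\in W_m(\tau)}P\{|T_n-\theta|<(1+\varepsilon)R_n(\tau)\}\to1\qquad\text{for all }\tau\in\mathcal T,\ \varepsilon>0. \tag{1.3}$$

Section 2 gives an explicit necessary and sufficient condition for attainability in $W_1$. For one type it yields the exact asymptotic minimax constant. For types with two exponents it also decides whether an efficient estimator can do without a constant multiplying the remainder. With the bound $a(|u\cdot y|^{3/2}+|y|^2)$, for instance, one estimator is efficient for all $a>0$ when $3\le d\le7$, and none is when $d\ge8$. Section 3 treats expansions of higher order, where the condition is obtained up to a constant factor. Earlier work is discussed in Remarks 2, 3, and 4.

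We write $\lambda=\log n$. For a matrix, $|\cdot|$ is the operator norm. The letter $C$ denotes positive constants which may depend on the classes and on a fixed $\varepsilon$, but not on $n$, $f$, or the orientations. The symbols $O$ and $o$ are uniform in the same sense, and $x\asymp y$ means $C^{-1}\le x/y\le C$.

## 2. The Case $W_1$

We first attach a number to each pair of types $\tau,\tau'$, equal or not. Primes refer to $\tau'$, and its orientations are called $V$.

Merge the exponents of the two types into one increasing list $s_1<s_2<\cdots$. If $s_j$ is not an exponent of $\tau$, put $L_j=0$, $k_j=k_{j-1}$, and $U_j=U_{j-1}$, where $k_0=0$ and $U_0=\{0\}$. Treat $\tau'$ likewise. Let
$$\Delta_j=k_j-k_{j-1},\quad \Delta'_j=k'_j-k'_{j-1},\quad d_j=\min(d,k_j+k'_j),\quad N_j=d_j-d_{j-1},$$
and let $r$ be the first index with $d_r=d$. Define
$$D=\sum_{j\le r}\frac{N_j}{s_j},\qquad q_0=\sum_{j<r}k'_j(d-d_j)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big). \tag{2.1}$$
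Define $q_1$ like $q_0$, with $k_j$ in place of $k'_j$, and let $q=\max(q_0,q_1)$. Assumption I gives $r\ge2$ and $q>0$.

Split $z\in\mathbb R^d$ into blocks $z_j\in\mathbb R^{N_j}$, $j\le r$. Let $z_j^-$ consist of the first $\min(\Delta_j,N_j)$ coordinates of $z_j$, and $z_j^+$ of the last $\min(\Delta'_j,N_j)$. Put
$$\beta(z)=\sum_{j\le r}\big(L_j|z_j^-|^{s_j}+L'_j|z_j^+|^{s_j}\big),\qquad \kappa=\int(1-\beta(z))_+^2\,dz. \tag{2.2}$$
Every coordinate occurs in a term with positive coefficient, so $0<\kappa<\infty$. Finally let
$$\Lambda=\frac{q\log n}{2+D},\qquad \delta_n(\tau,\tau')=\Big(\frac{2a_1'\Lambda}{\kappa n}\Big)^{1/(2+D)}. \tag{2.3}$$
This number is symmetric in $\tau,\tau'$.

**Theorem 1.** *Let $\mathcal T$ be a finite or countable family of types satisfying Assumption I. The numbers $R_n(\tau)$ are attainable in $W_1$ if and only if*
$$\liminf_{n\to\infty}\frac{R_n(\tau)+R_n(\tau')}{\delta_n(\tau,\tau')}\ge1\qquad\text{for all }\tau,\tau'\in\mathcal T. \tag{2.4}$$

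Parts A)–D) contain the proof, and part E) the consequences. In A)–C) the pair $\tau,\tau'$ is fixed and $\delta_n=\delta_n(\tau,\tau')$.

### A) The windows

Let $0<\delta<1$ and $w_j=\delta^{1/s_j}$, so that $w_1<w_2<\cdots$. For each pair $U,V$ choose subspaces $S_1\subset\dots\subset S_r=\mathbb R^d$ with $\dim S_j=d_j$ and $S_j\supset U_j+V_j$. This can be done successively, since $U_j+V_j$ adds at most $\Delta_j+\Delta'_j$ dimensions to $S_{j-1}$. Let $H_j$ be the orthogonal complement of $S_{j-1}$ in $S_j$, with $S_0=\{0\}$, and let
$$M=M_{UV}=\sum_{j\le r}w_j^{-1}\pi(H_j).$$
Then $\det M=\delta^{-D}$ and, for all $j$,
$$|\pi(U_j)y|\le w_j|My|,\qquad |\pi(V_j)y|\le w_j|My|,\qquad |y|\le w_r|My|. \tag{2.5}$$

For invertible matrices put $\rho(M,M')=\max(|M'M^{-1}|,|MM'^{-1}|)$. Clearly $\rho(M,M'')\le\rho(M,M')\rho(M',M'')$. A set of matrices is a *cluster* if $\rho\le2$ for any two of its members.

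**Lemma 1.** *Let $K\ge1$.*

(a) *If two of the matrices $M_{UV}$, say $M$ and $M'$, have $\rho(M,M')>K$, then $\{|My|\le R,\ |M'y|\le R\}$ has volume at most $CR^d\delta^D/K$.*

(b) *The matrices $M$ with $\rho(M,M_0)\le K$, for a given $M_0$, can be divided into at most $CK^C$ clusters.*

(c) *For fixed $U$ the matrices $M_{UV}$ can be divided into at most $C\delta^{-q_0}$ clusters. For fixed $V$ the same holds with $q_1$.*

*Proof.* (a) Suppose $|M'M^{-1}|>K$. In the variable $x=My$ the set lies in a ball of radius $R$ and in a slab of half-width $R/K$.

(b) The quadratic forms $|MM_0^{-1}x|^2$ lie between $K^{-2}|x|^2$ and $K^2|x|^2$. Classify them by rounding their matrix entries down to multiples of $K^{-2}/d$. Two forms in one class differ by at most $K^{-2}|x|^2$, so their ratio is at most 2.

(c) For $j\le r$ put
$$M^{(j)}=\sum_{i<j}w_i^{-1}\pi(H_i)+w_j^{-1}\pi(S_{j-1}^\perp).$$
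Then $M^{(1)}$ does not depend on $V$, and $M^{(r)}=M$. For $j<r$ and $\omega=w_j/w_{j+1}$ we have $M^{(j+1)}=(\pi(S_j)+\omega\pi(S_j^\perp))M^{(j)}$.

Consider a set of $V$'s on which $\rho(M^{(j)},B)\le C$, where $B$ is the matrix $M^{(j)}$ of one member. Put $x=By$ and $\Gamma=M^{(j)}B^{-1}$. Both $\Gamma$ and $\Gamma^{-1}$ are bounded, so
$$|M^{(j+1)}y|\asymp|\pi(S_j)\Gamma x|+\omega|\Gamma x|\asymp|\pi(\tilde S)x|+\omega|x|, \tag{2.6}$$
where $\tilde S=\Gamma^{T}S_j=B^{-1}S_j$.

The space $\tilde S$ has dimension $k_j+k'_j$ and contains the fixed space $B^{-1}U_j$. Such spaces form a Grassmann manifold of dimension $k'_j(d-d_j)$. It can be divided into at most $C\omega^{-k'_j(d-d_j)}$ pieces on which the projections differ by at most $\omega$. On each piece the last member of (2.6) varies by a factor of at most 2, so the matrices $M^{(j+1)}$ are within bounded $\rho$ of one another.

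Subdividing in this way for $j=1,\dots,r-1$ gives at most $C\delta^{-q_0}$ sets, to which we apply (b). The assertion for fixed $V$ is symmetric. ∎

For $\eta\ge0$ define the even function
$$g_{UV}(y)=\Big(1-\frac{b_U(y)+b'_V(y)}{\delta}-\eta|M_{UV}y|\Big)_+. \tag{2.7}$$
Let $U^0_j$ be spanned by the first $k_j$ coordinate vectors, and $V^0_j$ by the last $k'_j$.

**Lemma 2.** (a) *For each $\kappa'<\kappa$ there is an $\eta>0$ such that $\int g_{UV}^2\ge\kappa'\delta^D$ for all small $\delta$ and all $U,V$.*

(b) *Let $\eta=0$ and $U=U^0$. For $V$ near $V^0$, $g_{UV}$ vanishes outside $\{|My|\le C\}$. Moreover $\delta^{-D}\int g_{UV}^2\to\kappa$ as $\delta\to0$ and $V\to V^0$.*

*Proof.* The substitution $x=My$ gives
$$\delta^{-D}\int g_{UV}^2=\int\Big(1-\sum_j\big(L_j|B_jx|^{s_j}+L'_j|B'_jx|^{s_j}\big)-\eta|x|\Big)_+^2dx, \tag{2.8}$$
where
$$B_j=\sum_{i\le\min(j,r)}\frac{w_i}{w_j}\,\pi(U_j)\pi(H_i)$$
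and $B'_j$ is formed likewise from $V_j$. As $\delta\to0$, we have $B_j-\pi(U_j)\pi(H_j)\to0$ for $j\le r$, and $B_j\to0$ for $j>r$.

(a) If the assertion fails, it fails along a sequence on which $\delta\to0$, $\eta\to0$, and all the subspaces converge. For $j\le r$ the limit of $B_j$ is a contraction which vanishes on $H_j^\perp$. Its rank is at most $\min(\Delta_j,N_j)$, because $U_{j-1}\perp H_j$. Hence in the limit $|B_jx|\le|\pi(F_j)x|$ for some $F_j\subset H_j$ of dimension $\min(\Delta_j,N_j)$. Define $F'_j$ in the same way.

Take $\dim F_j+\dim F'_j-N_j$ orthonormal vectors in $F_j\cap F'_j$. Extend them to an orthonormal basis of $F_j$ and, separately, to one of $F'_j$. This gives $N_j$ unit vectors. List those added for $F_j$ first, the common ones next, and those added for $F'_j$ last.

Let $\Theta$ be the matrix whose rows are the $d$ vectors so obtained for $j=1,\dots,r$. By Hadamard's inequality $|\det\Theta|\le1$. The limit of the integrand in (2.8) is at least $(1-\beta(\Theta x))_+^2$. The integral of this function is $\kappa/|\det\Theta|\ge\kappa$, or is infinite if $\Theta$ is singular. Fatou's lemma gives a contradiction.

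(b) Let $j\le r$. At $V^0$ the matrix $\pi(U_j)+\pi(V_j)$ has $d_j$ eigenvalues which are at least 1. For $V$ near $V^0$ it is therefore at least $\frac12\pi(S_j)$. Where $g_{UV}>0$, both $|\pi(U_j)y|$ and $|\pi(V_j)y|$ are at most $Cw_j$. (If $L_j=0$, use $U_j=U_{j-1}$, and similarly for $V_j$.) Hence $|\pi(S_j)y|\le Cw_j$ there, and so $|My|\le C$.

The spaces $S_j=U_j+V_j$ depend continuously on $V$ near $V^0$. After a permutation of coordinates the integrand of (2.8) thus tends to $(1-\beta(x))_+^2$, and dominated convergence applies. ∎

### B) The lower bound

**Lemma 3.** *Let $0<\varepsilon<1$. Uniformly over all estimators $T$ and all positive $R,R'$ with $R+R'\le(1-\varepsilon)\delta_n$,*
$$\inf_{W_1(\tau)}P\{|T-\theta|<R\}+\inf_{W_1(\tau')}P\{|T-\theta|<R'\}\le1+o(1). \tag{2.9}$$

*Proof.* By symmetry we may assume $q=q_0$. Take $\delta=(1-\varepsilon)\delta_n$, $\eta=0$, and $U=U^0$, and write $g_V$, $M_V$ for $g_{UV}$, $M_{UV}$.

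We choose $V$ at random. Let $x_1,\dots,x_d$ be independent, with $x_i$ uniform on a small ball about the $(d+1-i)$th coordinate vector. Let $V_j$ be spanned by $x_1,\dots,x_{k'_j}$. By Lemma 2(b) the radius of the balls can be fixed so that $|x_i|\le2$, the support bound of that lemma holds, and $\int g_V^2\le(1+\varepsilon)\kappa\delta^D$ for large $n$.

Let $\chi$ be a fixed density which vanishes on $I$. Put $f_0=a_1'-\delta+\min(\delta,b_U)$ on $I$. Outside $I$ put $f_0=v\chi$, where $v\ge1-a_1'\operatorname{vol}(I)>0$ makes the total mass one. Let
$$f_V=f_0+\delta g_V-\delta\chi\int g_V .$$
For large $n$ this is a density, and on $I$
$$f_V=a_1'-\delta+\max\{\min(\delta,b_U),\ \delta-b'_V\}.$$
Thus $a_1'-b'_V\le f_V\le a_1'$ on $I$. It follows that $f_0\in W_1(\tau)$ with $f_0(0)=a_1'-\delta$, and $f_V\in W_1(\tau')$ with $f_V(0)=a_1'$.

Let $u_V=f_V/f_0-1$, and let $E_0$ denote expectation under $f_0$. Then $|u_V|\le C\delta$ and
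$$0\le E_0u_Vu_{V'}\le\frac{\delta^2}{a_1'-\delta}\int g_Vg_{V'}+C\delta^{2+2D}. \tag{2.10}$$
By (2.3), $nE_0u_V^2\le2(1-\varepsilon)\Lambda$ for large $n$.

Let $Q_V=\prod_i(1+u_V(X_i))$. Under $f_V$, $\log Q_V$ has mean $(\frac12+o(1))nE_0u_V^2$ and variance $O(\lambda)$. Put
$$\tilde Q_V=Q_V\,1\{Q_V\le e^{(1-\varepsilon/2)\Lambda}\}.$$
Chebyshev's inequality gives $E_0\tilde Q_V\to1$, uniformly in $V$.

Now take $V,V'$ independent. If $\rho(M_V,M_{V'})>\lambda^2$, then (2.10) and Lemma 1(a) give
$$E_0\tilde Q_V\tilde Q_{V'}\le(1+E_0u_Vu_{V'})^n\le\exp(C/\lambda+C\lambda\delta^D)=1+o(1).$$
In every case $E_0\tilde Q_V\tilde Q_{V'}\le e^{(1-\varepsilon/2)\Lambda}$.

It remains to bound the probability that $\rho(M_V,M_{V'})\le\lambda^2$. Fix $V'$ and call its blocks $H'_l$. On this event, for $j<r$ and $k'_{j-1}<i\le k'_j$, (2.5) gives $|x_i\cdot y|\le2\lambda^2w_j|M_{V'}y|$ for all $y$. Hence
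$$|\pi(H'_l)x_i|\le2\lambda^2w_j/w_l\qquad(j<l\le r).$$
The $x_i$ are independent and bounded, with bounded densities. The probability is therefore at most
$$\lambda^C\prod_{j<l\le r}(w_j/w_l)^{\Delta'_jN_l}=\lambda^C\delta^{q_0}=e^{-\Lambda+o(\lambda)}.$$
For the first equality, write $w_j/w_l$ as a product of the ratios $w_t/w_{t+1}$. The $t$th ratio receives the total exponent $k'_t(d-d_t)$.

Thus the average of $\tilde Q_V$ over $V$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It tends to 1 in the mean, and so does the average of $Q_V$. The law of the sample under $f_0$ and the mixture of its laws under the $f_V$ consequently differ by $o(1)$ in total variation. Since the events $|T-a_1'+\delta|<R$ and $|T-a_1'|<R'$ are disjoint, (2.9) follows. ∎

If (2.4) fails, then for some $\varepsilon>0$ we have $(1+\varepsilon)(R_n(\tau)+R_n(\tau'))\le(1-\varepsilon)\delta_n$ for infinitely many $n$. Lemma 3 then contradicts (1.3). Hence (2.4) is necessary.

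### C) A test

**Lemma 4.** *Let $\varepsilon>0$ and $\delta=(1+\varepsilon)\delta_n$. For every $c$ there is a test which answers "low" or "high" and has the following property. If $f\in W_1(\tau)$ and $\theta\le c$, it answers "high" with probability at most $n^{-1/C}$. If $f\in W_1(\tau')$ and $\theta\ge c+\delta$, it answers "low" with probability at most $n^{-1/C}$. This holds for all large $n$, uniformly in $c$.*

*Proof.* Choose finite sets of orientations for $\tau$ and $\tau'$, called *rows* and *columns*. They can be taken of size at most $n^C$, and such that every $b_U$ (every $b'_V$) is within $1/n$, on the unit ball, of the function belonging to some row (column). Under the first hypothesis, fix a row which so approximates an orientation of $f$, and call it *true*. Under the second, fix a true column. A pair $e=(U,V)$ of a row and a column is an *edge*.

*The kernels.* We construct even functions $\tilde g_e$ with
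$$0\le\tilde g_e\le g_e,\qquad\int\tilde g_e^2\ge\frac{\kappa\delta^D}{1+\varepsilon}, \tag{2.11}$$
such that edges whose matrices form a cluster carry at most $C$ different functions $\tilde g_e$.

Take $\eta$ from Lemma 2(a), with $\kappa'>\kappa/(1+\varepsilon)$. Among the $M_e$ choose a maximal family $\mathcal M$ with pairwise $\rho>2$. Assign to each edge an $M_0\in\mathcal M$ with $\rho(M_e,M_0)\le2$. By (2.5), the functions $x\mapsto g_e(M_0^{-1}x)$ belong to a bounded equicontinuous family of even functions vanishing for $|x|\ge2/\eta$, and this family does not depend on $n$.

Fix a finite $\nu$-net of that family in the supremum norm. Choose a member $\phi$ within $\nu$ of $g_e(M_0^{-1}\cdot)$, and put $\tilde g_e(y)=(\phi(M_0y)-\nu)_+$. Then $g_e-2\nu\le\tilde g_e\le g_e$, so (2.11) holds for a small fixed $\nu$. By Lemma 1(b), a cluster uses at most $C$ members of $\mathcal M$, and hence at most $C$ functions.

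Put $\psi_e=\tilde g_e/(\delta\int\tilde g_e^2)$. From any block of observations form
$$Z_e=\big(\text{mean of }\psi_e(X_i)\text{ over the block}\big)-\int\psi_e\,(c+b_U).$$
Write $Z_e=\mu_e+\xi_e$, where $\mu_e=EZ_e$. The error $\xi_e$ depends on $e$ only through the kernel $\psi_e$.

The kernels are even, so the linear term of (1.2) contributes nothing to their expectations or to those of their products. Their supports shrink to the origin, and $\int\psi_e\le C/\delta=o(n)$. Also $\delta-b_U-b'_V\ge\delta\tilde g_e$ wherever $\psi_e>0$. Hence
$$\mu_e\le o(1)\ \text{ along the true row},\qquad\mu_e\ge1-o(1)\ \text{ along the true column}. \tag{2.12}$$

Call two edges *near* if $\rho(M_e,M_{e'})\le\lambda^{10}$. On the supports the even part of $f$ is at most $a_1'+o(1)$. So (2.3), (2.11), and Lemma 1(a) give, for large $n$,
$$0\le\psi_e\le C\delta n,\qquad E\psi_e^2\le\frac{n}{2(1+\varepsilon)\Lambda},\qquad E\psi_e\psi_{e'}\le\frac{Cn}{\lambda^{11}}\ \text{ unless }e,e'\text{ are near}. \tag{2.13}$$

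Suppose $0\le F\le C\delta n$ and $EF^2\le v$, where $v\ge n/\lambda^{11}$, and let $0<t\le\lambda^5$. Then $\delta nt=o(v)$. By Bernstein's inequality, the mean of $F$ over $N$ observations differs from $EF$ by more than $t$ with probability at most
$$2\exp\{-(1+o(1))Nt^2/(2v)\}. \tag{2.14}$$

*The preliminary rounds.* There are $\lfloor\lambda^7\rfloor$ rounds. Each uses a fresh block of $\lfloor n/\lambda^8\rfloor$ observations and starts from a set $G$ of edges, initially all of them. Let $\deg U$ and $\deg V$ count the edges of $G$ in a row and in a column. A round has three steps.

1. An edge $e=(U,V)$ of $G$ is *assigned to its row* if at least $\lambda^{-10}\deg U$ edges of $G$ in that row are near $e$. Failing this, it is *assigned to its column* if the corresponding condition holds there. Let $G'$ be the set of unassigned edges of $G$.

2. Compute the $Z_e$ from the fresh block, and let $\bar Z_e$ be the point of $[-\lambda^5,\lambda^5]$ closest to $Z_e$. Strike out each row $U$ and each column $V$ for which, respectively,
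$$\sum_{e\in G'\text{ in }U}\bar Z_e>\frac{\deg U}8,\qquad\sum_{e\in G'\text{ in }V}(1-\bar Z_e)>\frac{\deg V}8. \tag{2.15}$$

3. The next $G$ consists of the edges of $G'$ whose row and column have not been struck out.

We need three facts about these rounds.

(i) *At the end $G$ is empty.* Let $x$ edges be removed in step 3. Sum $\bar Z_e$ over $G'$ by rows, sum $1-\bar Z_e$ over $G'$ by columns, and add. This gives
$$|G'|\le\tfrac14|G|+(2\lambda^5+1)x.$$
So either $|G'|\le|G|/2$ or $x\ge|G|/(12\lambda^5)$. Each round thus multiplies $|G|$ by at most $1-1/(12\lambda^5)$. Initially $|G|\le e^{C\lambda}$, which proves (i) for large $n$. In particular, every edge joining a surviving row to a surviving column has been assigned to one of the two.

(ii) *The true row or column survives, except with probability at most $e^{-\lambda^3/C}$.* Condition on the earlier rounds. By (2.14), all $|\xi_e|\le\lambda^5-1$ except with probability at most $e^{-\lambda^3/C}$. On this event (2.12) gives $\bar Z_e\le\xi_e+o(1)$ along the true row, and $1-\bar Z_e\le-\xi_e+o(1)$ along the true column.

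Suppose the row $U$ is true. If $\deg U=0$ it is not struck out. Otherwise let
$$F=(\deg U)^{-1}\sum_{e\in G'\text{ in }U}\psi_e .$$
Each edge in this sum is near fewer than $\lambda^{-10}\deg U$ edges of the sum. Hence $EF^2\le Cn/\lambda^{11}$ by (2.13). By (2.14), $|\sum\xi_e|\le(\deg U)/10$ except with probability at most $e^{-\lambda^3/C}$, and then $U$ is not struck out. A true column is treated in the same way. Summing over the rounds proves (ii).

(iii) *The edges assigned to any one row or column carry at most $\lambda^C$ different kernels.* Among the edges assigned to it in one round, take a maximal family with pairwise $\rho>\lambda^{20}$. No edge is near two members of this family, so by step 1 it has at most $\lambda^{10}$ members. By Lemma 1(b) the assigned edges fall into at most $\lambda^C$ clusters. Each cluster carries at most $C$ kernels, and there are at most $\lambda^7$ rounds.

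*The decision.* At least $n(1-1/\lambda)$ observations remain, and we compute the $Z_e$ from them. Fix $\zeta\in(0,1/8)$ with $(1+\varepsilon)(1-3\zeta)^2>1$. Give an edge the threshold $2\zeta$ if it was assigned to its row, and $1-2\zeta$ if it was assigned to its column. The row *wins* the edge if $Z_e$ does not exceed the threshold; otherwise the column wins. The test answers "low" if some surviving row wins against every surviving column, and "high" otherwise.

Condition on the preliminary rounds. For fixed $t>0$, (2.13) and (2.14) give
$$P\{|\xi_e|>t\}\le2e^{-(1+\varepsilon+o(1))t^2\Lambda}.$$
By Lemma 1(c), the edges of the true row or column carry at most $C\delta^{-q}\le Ce^{\Lambda}$ kernels. Those assigned to it carry at most $\lambda^C$, by (iii). Except with probability at most $n^{-1/C}$, we therefore have $|\xi_e|\le1-3\zeta$ on all its edges, and $|\xi_e|\le\zeta$ on those assigned to it.

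By (2.12) and (i), a surviving true row or column then wins against every surviving opponent. Together with (ii), this shows that the answer is "low" under the first hypothesis and "high" under the second, with the required probability. ∎

### D) The estimator

Fix $\varepsilon>0$ and an ordered pair $\tau,\tau'$. Start from the interval $[0,a_1']$ and apply Lemma 4 at its midpoint. Keep the upper half after "high" and the lower half after "low". Repeat, with the same sample, until the length is at most $\varepsilon\delta_n(\tau,\tau')$. Let $T_{\tau\tau'}$ be the final left endpoint. With probability tending to one, uniformly in $f$,
$$T_{\tau\tau'}\le\theta\ \text{ if }f\in W_1(\tau),\qquad T_{\tau\tau'}\ge\theta-(1+2\varepsilon)\delta_n(\tau,\tau')\ \text{ if }f\in W_1(\tau'). \tag{2.16}$$

Indeed, in the first case the left endpoint can first exceed $\theta$ only through an error at the midpoint of a dyadic interval containing $\theta$. In the second case the right endpoint can first fall below $\theta-\delta$ only through an error at the midpoint of a dyadic interval containing $\theta-\delta$. In either case there are $O(\lambda)$ such midpoints, and they are not random.

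Now assume (2.4), with $\mathcal T$ finite, and put
$$T_n=\min_{\tau}\Big[(1+3\varepsilon)R_n(\tau)+\max_{\tau'}T_{\tau\tau'}\Big]. \tag{2.17}$$
Let $f\in W_1(\sigma)$, $\sigma\in\mathcal T$, and suppose the relevant inequalities (2.16) hold. Taking $\tau=\sigma$ gives $T_n\le\theta+(1+3\varepsilon)R_n(\sigma)$. Taking $\tau'=\sigma$ and using (2.4) gives, for large $n$,
$$T_n\ge\theta+\min_\tau\big[(1+3\varepsilon)R_n(\tau)-(1+2\varepsilon)\delta_n(\tau,\sigma)\big]\ge\theta-(1+3\varepsilon)R_n(\sigma).$$

For a finite or countable family, carry this out with the first $j$ types and $\varepsilon=1/j$. Choose increasing $n_j$ such that the failure probability is at most $1/j$ for $n\ge n_j$, and use the $j$th estimator when $n_j\le n<n_{j+1}$. Then (1.3) holds, and Theorem 1 is proved. ∎

### E) Consequences

Put $R_n^*(\tau)=\frac12\delta_n(\tau,\tau)$. An estimator which satisfies (1.3) for $\tau$ with this radius will be called *efficient for $\tau$*. Theorem 1 and Lemma 3 justify the name.

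**Corollary 1.** *For every type satisfying Assumption I an efficient estimator exists in $W_1(\tau)$. For every estimator and every $\varepsilon>0$,*
$$\limsup_n\ \inf_{W_1(\tau)}P\{|T_n-\theta|<(1-\varepsilon)R_n^*(\tau)\}\le\tfrac12 .$$

For the crease $L_1|u\cdot y|+L_2|y|^2$ in $\mathbb R^3$ we have $D=5/2$, $q=1/2$, and $\kappa=256/(945L_1^2\sqrt{2L_2})$. Thus
$$R_n^*=\frac12\Big(\frac{105}{128}\,a_1'L_1^2\sqrt{2L_2}\ \frac{\log n}{n}\Big)^{2/9}.$$
For comparison, counting in a spherical window gives the order $n^{-1/5}$, and counting in a window fitted to a known $u$ gives $n^{-1/4}$.

We next ask whether the size of the remainder must be known. Let $a\tau$ be the type obtained by multiplying all the $L_j$ by $a$.

**Corollary 2.** *Let $\tau$ have two exponents $s<t$ and $k_1=k<d/2$, so that $D=2k/s+(d-2k)/t$. One estimator is efficient in $W_1(a\tau)$ for all $a>0$ if and only if*
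$$\frac{kD}{s}\ge\frac{d-2k}{t}. \tag{2.18}$$
*When (2.18) fails, no estimator is efficient for two distinct values of $a$ whose ratio is close enough to one.*

*Proof.* By (2.2), passing from the pair $\tau,\tau$ to $a\tau,a'\tau$ divides $\kappa$ by
$$(aa')^{k/s}\Big(\frac{a+a'}2\Big)^{(d-2k)/t}.$$
Put $\gamma=D/(2+D)$, $\gamma'=(d-2k)/(t(2+D))$, and $a/a'=e^{2x}$. For the radii $R_n^*$, condition (2.4) becomes
$$\cosh\gamma x\ge(\cosh x)^{\gamma'}.$$
If $\gamma^2<\gamma'$ this fails for all small $x\ne0$. If $\gamma^2\ge\gamma'$ it holds for all $x$, as follows by integrating $\gamma\tanh\gamma x\ge\gamma^2\tanh x$ for $x\ge0$. The inequality $\gamma^2\ge\gamma'$ is (2.18).

Under (2.18), Theorem 1 gives one estimator which is efficient for all rational $a$. It is efficient for all real $a>0$, because the classes increase with $a$ and $R_n^*(a\tau)=a^\gamma R_n^*(\tau)$. ∎

For $k=1$, $s=3/2$, $t=2$, condition (2.18) reads $d\le7$. This is the example of Section 1.

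An unknown shift of the exponents behaves differently.

**Corollary 3.** *Let $\tau$ satisfy Assumption I, and let $\tau_a$ be obtained by adding $a$ to all its exponents. For any countable set of values $a\ge0$, one estimator is efficient in all the classes $W_1(\tau_a)$.*

*Proof.* Give each type the list of $d$ numbers in which $1/s_j$ occurs $\Delta_j$ times. By (2.1), $D$ is the sum of the $d$ largest entries of the two lists together.

Let $a<a'$. If the sum $D(\tau_a,\tau_{a'})$ uses entries of $\tau_{a'}$, replacing them by the corresponding entries of a second copy of $\tau_a$ increases it. If it uses none, replacing its smallest entry by a second copy of its largest increases it. In both cases $D(\tau_a,\tau_{a'})<D(\tau_a,\tau_a)$. Hence $\delta_n(\tau_a,\tau_{a'})=o(R_n^*(\tau_a))$, and (2.4) holds. ∎

Other changes in the exponents can be costly. Take $d=3$, $k_1=1$, and the two pairs of exponents $(1,2)$ and $(6/5,4/3)$. Each type paired with itself has $D=30/12$ and $D=29/12$, respectively, while the mixed pair has $D=31/12$. By (2.4), any attainable pair of radii exceeds the efficient ones by a power of $n$ in at least one of the two classes.

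**Remark 1.** The estimators use neither $a_1$ nor the radius of $I$, and parts C) and D) do not need $a_1'\operatorname{vol}(I)<1$. The efficient estimators can also do without $a_1'$. Let $\hat\theta$ be the fraction of observations in the ball of radius $1/\lambda$ about the origin, divided by its volume. This is uniformly consistent on each class. Construct the efficient estimator for each of the upper bounds $1/j,2/j,\dots,j$, and use the least bound exceeding $\hat\theta+1/j$ (the largest bound, if there is none). For large fixed $j$ the selected bound lies in $[\theta,\theta+3/j]$ with probability tending to one. Letting $j$ grow slowly, as in D), replaces $a_1'$ in $R_n^*$ by $f(0)$.

**Remark 2.** Each class $W_1(\tau)$ is a union of convex sets. Linear functionals on finite unions of convex sets were treated by Cai and Low [3] in Gaussian models, and by Juditsky and Nemirovski [4] more generally. Their general upper and lower bounds are separated by a power of the logarithm of the number of sets. Since polynomially many sets are needed here, such bounds can identify the power of $n$, but not the logarithm or the constant.

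The rule that a row should beat every column, and the form of (2.17), are taken from [4]. Estimation by bisection goes back to Donoho and Liu [5]. If all edges were given the threshold $1/2$, the final probability estimate in C) would require four times as many observations. The preliminary rounds remove this factor. Using a vanishing fraction of the sample, they give each surviving edge to a side which has few kernels to guard against, so that nearly the whole margin can go to the other side. Elimination with fresh data is familiar in other problems, for example in [6]. We know of no earlier use of it for this purpose.

**Remark 3.** Kernels of the form $(1-\beta)_+$ are those of Sacks and Ylvisaker [7], who optimized among kernel estimators for Taylor classes with a known remainder bound. The truncated second moment used in Lemma 3 is a standard device in signal detection [8]. Korostelev and Nussbaum [9] obtained an exact constant, also in the presence of a logarithm, for estimating a density in the supremum norm.

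## 3. The Cases $W_2$ and $W_3$

The following argument applies to every degree $m$, and keeps the notation of Section 2.

**Theorem 2.** *Let $m\ge2$, and let $\mathcal T$ be a finite family of types satisfying Assumption I. Condition (2.4) is necessary for attainability in $W_m$. It is sufficient when its right member is replaced by a large enough constant, depending on the classes.*

*Proof.* Necessity follows from $W_1(\tau)\subset W_m(\tau)$.

For sufficiency fix a pair of types and let $\delta=\delta_n$. By (1.2), $\int_I|p|\le C$. Since $p$ has bounded degree, $p$ and $f$ are uniformly bounded on $I$. Let $\phi$ be bounded, vanish outside the unit ball, and satisfy $\int\phi p=p(0)$ for all polynomials of degree at most $m$. With the rows and columns of Lemma 4, put
$$Y_e=\frac1{n\delta^D}\sum_{i=1}^n\phi(M_eX_i).$$

Along a row or column which approximates an orientation of $f$, (2.5) gives $|EY_e-\theta|\le C\delta$. The variance of $Y_e$ is at most $C/(n\delta^D)\le C\delta^2/\lambda$. There are at most $n^C$ edges, so Bernstein's inequality gives $\max_e|Y_e-EY_e|\le C\delta$ with probability tending to one.

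Hence, for a suitable $C_1$, the statistic
$$T_{\tau\tau'}=\min_U\max_VY_{(U,V)}-C_1\delta$$
satisfies (2.16) in $W_m$, with $2C_1$ in place of $1+2\varepsilon$. The argument following (2.17) completes the proof. ∎

**Remark 4.** For the one-dimensional classes of [1], the best powers of $n$ belong to the theory of Farrell [10] and Stone [11].

Unknown directions have mostly been studied under smoothness throughout a neighborhood. Goldenshluger and Lepski [12] select among rotated anisotropic kernels by convolving them in pairs. This requires control of the bias at points other than the origin, which (1.2) does not supply. Lepski and Rebelles [13] treat planar densities whose coordinates are independent after an unknown rotation. Serdyukova [14] proves lower bounds in multi-index regression in which an unknown orientation produces a logarithmic factor. These papers concern other classes and do not give the criterion (2.4).

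## 4. Concluding Remarks

The densities of [1] are also differentiable throughout $I$, with no bound on the derivatives away from the point of interest. Such a requirement changes none of our results. In Lemma 3 one may mollify $f-f(0)$, multiply it by a smooth cutoff vanishing near the origin and by a constant slightly less than one, and restore the mass outside $I$. Since the remainder bounds are continuous and positive off the origin, this preserves (1.1) and (1.2) at an arbitrarily small cost in $L^1$.

Two questions are left open. We have not found the exact constant for $m\ge2$, where the polynomial may vary with the orientation. Nor have we treated $k_1\ge d/2$, which includes the one-dimensional problem. For such a type paired with itself $q=0$, and the method, which depends on having many nearly disjoint windows, does not apply.
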